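\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\reals}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Verifying Closed-Loop Dynamic SQP with Costates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential Dynamic Programming (DDP) supplies feedback gains along with each trajectory update. Singh, Slotine, and Sindhwani extended these gains to constrained sequential quadratic programming (SQP), using a backward recursion for an affine policy, a quadratic cost-to-go, and a polyhedron on which both are exact. Their proof of exactness relies on multi-parametric programming and on a boundary argument for preimages of the polyhedra. We give a short proof from the Karush--Kuhn--Tucker (KKT) conditions and the chain rule. The main observation is that \emph{the constraints created by the recursion have zero multipliers}. Every closed-loop rollout that starts in one of the polyhedra therefore satisfies the KKT conditions of the original problem. The proof does not require strict complementarity, and a scalar example shows why weakly active constraints need care.
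\end{abstract}

\section{Introduction}

SQP methods for trajectory optimization improve a trajectory by solving a linear-quadratic problem in the state and control perturbations. Only the perturbations appear in this paper, so we denote them by $x \in \reals^n$ and $u \in \reals^m$. They obey the linearized dynamics:
\begin{equation}
    x_{k+1} = F_k(x_k,u_k) := A_k x_k + B_k u_k .
\label{dyn}
\end{equation}
For a horizon $N$ and $x_0 = 0$, the search direction solves the quadratic program (QP):
\begin{equation}
\begin{split}
    \min_{\bm{u},\bm{x}} \quad & \sum_{k=0}^{N-1} l_k(x_k,u_k) + l_N(x_N) \\
    \mathrm{s.t.} \quad & \eqref{dyn},\ \ u_k \in \U_k,\ \ x_{k+1} \in \X_{k+1}, \ \ 0 \leq k < N .
\end{split}
\label{qp}
\end{equation}
The costs $l_k$ are quadratic, and the linearized constraint sets are $\U_k := \{u : c_k^u + J_k^u u \geq 0\}$ and $\X_k := \{x : c_k^x + J_k^x x \geq 0\}$.

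To follow the solution of~\eqref{qp} in closed loop, one needs the optimal control as a function of the state. Without inequalities, this function is affine and is given by the Riccati recursion. With inequalities, it is only piecewise affine~\cite{Bemporad2002}. Singh, Slotine, and Sindhwani~\cite{Singh2021} compute a single piece per time-step, by requiring each one-step problem to land in the polyhedron found at the following time-step. Their main theorem says that the resulting affine law is optimal throughout its own polyhedron. The difficulty is that the landing requirement is not a constraint of~\eqref{qp}, and might exclude the optimal control.

\noindent {\bf Contributions:} We give a simpler proof of~\cite[Theorem~1]{Singh2021}. A backward pass shows that the multipliers of~\eqref{qp}, padded with zeros, are the multipliers of the one-step problems. A forward pass then reads off the KKT conditions along a closed-loop rollout, with the gradients of the quadratic models as costates. The only result we quote is the KKT theorem for convex problems with affine constraints. In particular, we need neither the piecewise-affine structure of the optimal policy nor its continuity. We also make the recursion precise at points where the Jacobians used in~\cite{Singh2021} do not exist, and the same proof covers these points.

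\noindent {\bf Related Work:} The only earlier proof we know is in~\cite[Appendix~D]{Singh2021}. Our tools come from three established lines of work: stagewise optimality conditions~\cite{BrysonHo1975,Yakowitz1986,Monnigmann2018}, Riccati recursions for a fixed set of equality constraints~\cite{Cannon2008,Sideris2011,Laine2018}, and parametric QP~\cite{Bemporad2002,Baotic2016}. Appendix~\ref{app:related} compares the two proofs and attributes these tools.

\section{The QP Sub-Problem}
\label{sec:qp}

We keep the setting of~\cite{Singh2021}: problem~\eqref{qp} is feasible, $x_0 \in \X_0$, and the objective is strictly convex in $\bm{u}$ once the states are eliminated.\footnote{In~\cite[Appendix~C]{Singh2021}, the stage Hessians are convexified with a tolerance $\epsilon>0$, and the result of~\cite{Bemporad2002} used in their proof assumes a positive-definite Hessian. We do not need the individual stage costs to be convex.} Denote the solution by $(\bm{x}^*,\bm{u}^*)$.

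For $x \in \X_k$, the \emph{tail problem} is the part of~\eqref{qp} from time-step $k$ onward, started at $x_k = x$. Its Hessian in the controls is a principal block of that of~\eqref{qp}, so it is also strictly convex. When it is feasible, let $V_k(x)$ be its optimal value and $\pi_k^*(x)$ its first optimal control. Thus, $V_N = l_N$ on $\X_N$.

\subsection{Optimality Conditions}

Define the stage constraints and the Hamiltonian:
\begin{align*}
    g_k(x,u) &:= -\begin{bmatrix} c_k^u + J_k^u u \\ c_{k+1}^x + J_{k+1}^x F_k(x,u) \end{bmatrix}, \\
    H_k(x,u,\mu,\lambda) &:= l_k(x,u) + \mu^T g_k(x,u) + \lambda^T F_k(x,u).
\end{align*}
Throughout, $\nabla$ acts on the state and control arguments only.

The KKT theorem states that a point minimizes a differentiable convex function subject to finitely many affine inequalities if and only if it satisfies the KKT conditions, with no constraint qualification required~\cite{Bertsekas2016}. For the tail problem, this reads as follows. A trajectory of~\eqref{dyn} is optimal if and only if there are multipliers $\mu_j$ and costates $\lambda_j$ with $\lambda_N = \nabla l_N(x_N)$ and, for $k \leq j < N$:
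\begin{subequations}
\label{kkt}
\begin{gather}
    \nabla H_j(x_j,u_j,\mu_j,\lambda_{j+1}) = (\lambda_j, 0), \label{kkt_a}\\
    g_j(x_j,u_j) \leq 0, \quad \mu_j \geq 0, \quad \mu_j^T g_j(x_j,u_j) = 0. \label{kkt_b}
\end{gather}
\end{subequations}
Indeed, the first block of~\eqref{kkt_a} defines the costates, and by the chain rule $\nabla_u H_j$ is then the gradient of the tail Lagrangian with respect to $u_j$. We fix multipliers $\mu_k^*$ and costates $\lambda_k^*$ that satisfy~\eqref{kkt} along $(\bm{x}^*,\bm{u}^*)$.

\section{Dynamic Programming with Constraints}
\label{sec:dp}

\subsection{The Recursion}

We write the recursion of~\cite[Section~III-B]{Singh2021} in terms of functions, since their coefficients play no role in the proof.
\medskip

\noindent {\bf Initialization}: Let $\tilde V_N := l_N$ and $\CR_N := \X_N$.
\medskip

\noindent {\bf Time-step $k = N-1,\ldots,0$}: Form the one-step QP with parameter $x$:
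\begin{equation}
\begin{split}
    \min_u \quad & Q_k(x,u) := l_k(x,u) + \tilde V_{k+1}(F_k(x,u)) \\
    \mathrm{s.t.} \quad & u \in \U_k, \quad F_k(x,u) \in \CR_{k+1}.
\end{split}
\label{one_step}
\end{equation}
Write its constraints as $\bar g_k(x,u) \leq 0$, and its Lagrangian as $L_k(x,u,y) := Q_k(x,u) + y^T \bar g_k(x,u)$. The inequalities of $\CR_{k+1}$ begin with those of $\X_{k+1}$, so the leading rows of $\bar g_k$ are $g_k$. We call the remaining rows \emph{inherited}.

Let $(\hat\pi_k(x), \hat y_k(x))$ be a primal-dual solution of~\eqref{one_step}, and let $I_k := \{i : \hat y_{k,i}(x_k^*) > 0\}$. Linearize this solution about $x_k^*$ by solving for $(u,y)$ in the linear system:
\begin{equation}
\begin{split}
    \nabla_u L_k(x,u,y) &= 0, \\
    \bar g_{k,i}(x,u) &= 0 \quad (i \in I_k), \\
    y_i &= 0 \quad (i \notin I_k).
\end{split}
\label{lin}
\end{equation}
Denote the result by $(\pi_k(x), y_k(x))$. The \emph{sensitivity gains} $K_k^u$ and $K_k^y$ are the slopes of these two affine maps.
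\medskip

\noindent {\bf Recurse}: Set:
\begin{subequations}
\label{recurse}
\begin{align}
    \CR_k &:= \{x \in \X_k : \bar g_k(x,\pi_k(x)) \leq 0,\ y_k(x) \geq 0\}, \label{cr}\\
    \tilde V_k(x) &:= Q_k(x,\pi_k(x)). \label{ctg}
\end{align}
\end{subequations}
Unrolling~\eqref{ctg} shows that $\tilde V_k(x)$ is the cost of applying $\pi_k,\ldots,\pi_{N-1}$ from $x$.

In~\cite{Singh2021}, the maps $\pi_k$ and $y_k$ are called $\delta\hat\pi^*_{k,a}$ and $\hat y^*_{k,a}$. The three conditions in~\eqref{cr} are the three blocks of their equation~(15), and expanding~\eqref{ctg} gives their equation~(16), up to a stray transpose in~(16d).

\begin{remark}\label{rem:jac}
The gains are defined in~\cite{Singh2021} as the Jacobians of $(\hat\pi_k,\hat y_k)$ at $x_k^*$. We prove that~\eqref{lin} returns these Jacobians whenever they exist, so the two recursions agree wherever the original one is defined. The Jacobians may fail to exist if a row is \emph{weakly active}, i.e., active with zero multiplier (see Section~\ref{sec:ex}). System~\eqref{lin} applies in that case as well.
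\end{remark}

\subsection{Exactness}

The linear independence constraint qualification (LICQ) for~\eqref{one_step} asks that the active rows of $\bar g_k$ have linearly independent gradients in $u$.\footnote{By~\eqref{lin}, some of the new inequalities in~\eqref{cr} read $0 \leq 0$. We discard these. Doing so changes none of the sets and only weakens the hypothesis of Theorem~\ref{thm:main}, since such a row would violate LICQ by itself.} The following is the theorem of~\cite{Singh2021}, with well-definedness spelled out. We prove it in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Assume that LICQ holds at the solution of~\eqref{one_step} with $x = x_k^*$, for every $k < N$. Then the recursion is well-defined: problem~\eqref{one_step} has a unique primal-dual solution at $x_k^*$, and system~\eqref{lin} has a unique solution, affine in $x$, whose slopes are the Jacobians of $(\hat\pi_k,\hat y_k)$ at $x_k^*$ whenever these exist. Moreover:
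\begin{align*}
    x_k^* &\in \CR_k, && 0 \leq k \leq N, \\
    V_k &= \tilde V_k \ \text{ on } \CR_k, && 0 \leq k \leq N, \\
    \pi_k^* &= \pi_k \ \text{ on } \CR_k, && 0 \leq k < N.
\end{align*}
\end{theorem}

The proof rests on one instance of the chain rule. If the multipliers of the inherited rows are zero, then the one-step Lagrangian has the same gradient as the Hamiltonian:
\begin{equation}
\begin{split}
    &\nabla L_k\big(x,u,(\mu,0)\big) = \nabla H_k(x,u,\mu,\lambda), \\
    &\text{where } \lambda = \nabla \tilde V_{k+1}(F_k(x,u)).
\end{split}
\label{link}
\end{equation}
We use this identity in both directions. Along $(\bm{x}^*,\bm{u}^*)$, it turns~\eqref{kkt} into the optimality conditions of~\eqref{one_step}. Along any other rollout, it turns the one-step conditions back into~\eqref{kkt}.

\begin{remark}\label{rem:riccati}
The proof identifies $I_k$ as the support of $\mu_k^*$. Under the hypothesis of Theorem~\ref{thm:main}, the gains can therefore be found from the dual solution of~\eqref{qp}, with one linear system of order at most $2m$ per time-step. No one-step QP has to be solved, and the sets $\CR_k$ are needed only to certify where the affine laws are exact.
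\end{remark}

\section{Example}
\label{sec:ex}

We illustrate Remark~\ref{rem:jac} on a scalar problem. Take $N=2$, $F_k(x,u) = x+u$, $l_0 = l_1 = (x^2+u^2)/2$, $l_2 = x^2/2$, and the single constraint $u_1 \leq 0$. (Adding the bounds $|u_k| \leq 1$ changes nothing near the origin.) The solution of~\eqref{qp} is zero, and direct minimization gives:
\[
\begin{array}{llll}
x \geq 0: & \pi_1^* = -x/2, & V_1 = 3x^2/4, & \pi_0^* = -3x/5, \\[2pt]
x \leq 0: & \pi_1^* = 0, & V_1 = x^2, & \pi_0^* = -2x/3.
\end{array}
\]
LICQ holds at $k=1$, but $\hat\pi_1 = \pi_1^*$ has a kink at $x_1^* = 0$. Hence LICQ alone does not guarantee classical Jacobians, and a rule for weakly active rows is needed.

Table~\ref{tab:ex} compares our rule with the alternative of placing every active row in $I_k$. In both runs, each one-step QP has a single row, which is weakly active, and LICQ holds. Our rule reproduces $\pi_k^*$ on $\CR_k$. The alternative holds the inherited row $x+u \leq 0$ at equality and returns $\pi_0 = -x$, which differs from $\pi_0^*$ at every nonzero point of $\CR_0$. The theorem would thus be false under that rule.

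\begin{table}[h]
\centering
\begin{tabular}{l | c c | c c}
\toprule
Rows in $I_k$ & $\pi_1$ & $\CR_1$ & $\pi_0$ & $\CR_0$ \\
\midrule
Positive multiplier & $-x/2$ & $x \geq 0$ & $-3x/5$ & $x \geq 0$ \\
All active & $0$ & $x \leq 0$ & $-x$ & $x \geq 0$ \\
\bottomrule
\end{tabular}
\caption{The recursion on the scalar example. The multipliers are $y_1 = y_0 = 0$ in the first run, and $y_1 = -x$, $y_0 = x$ in the second.}
\label{tab:ex}
\end{table}

\section{Conclusions}

We proved the exactness of the recursion of~\cite{Singh2021} by exhibiting multipliers and costates for its rollouts. The inherited constraints keep a rollout primal and dual feasible, but they never enter the stationarity equations.

One-step LICQ excludes active state constraints that the preceding control cannot influence, such as position bounds under Euler-discretized acceleration inputs. A natural next step is to treat these by combining the present argument with the back-propagated equality constraints of~\cite{Laine2018}.

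\newpage
\onecolumn
\appendices

\section{Related Work}
\label{app:related}

The recursion and its exactness theorem are due to Singh, Slotine, and Sindhwani~\cite{Singh2021}. Their proof compares three policies. It identifies $\hat\pi_k$ with $\pi_k$ on $\CR_k$ by citing~\cite[Theorem~2]{Bemporad2002}, and it identifies $\hat\pi_k$ with $\pi_k^*$ on the set of states that $\pi_k^*$ sends into $\CR_{k+1}$. It then argues that the first set lies in the second, from the continuity of $\pi_k^*$ and a comparison of their boundaries. This inclusion is delicate: it fails in the second run of Table~\ref{tab:ex}. Our proof verifies the optimality of $\pi_k$ directly, and the inclusion follows as a consequence.

The individual tools are standard. The identification of the costate with the gradient of the cost-to-go is classical~\cite{BrysonHo1975}. Yakowitz~\cite{Yakowitz1986} introduced stagewise KKT conditions for constrained DDP, and M\"onnigmann~\cite{Monnigmann2018} splits the KKT conditions by stage to show that the tail of an optimal active set is again optimal. Riccati recursions for a prescribed set of equality constraints appear in~\cite{Cannon2008,Sideris2011,Laine2018}, and the computation in Remark~\ref{rem:riccati} is of this kind. Closest in spirit is the active-set method of Cannon, Liao, and Kouvaritakis~\cite{Cannon2008}, which is built on the minimum principle. Describing a region by the primal and dual feasibility of an affine KKT solution is the construction of~\cite{Bemporad2002}. Finally, the gradient formula in our proof is the usual envelope identity (see, e.g.,~\cite{Baotic2016}), which we derive in place. What we add is the observation that the inherited rows have zero multipliers, which lets these tools prove the theorem directly.

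\section{Verifying the Recursion using Costates}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Backward pass.} We show by induction that the recursion is defined down to time-step $k$, and that:
\begin{equation}
    x_k^* \in \CR_k, \qquad \nabla \tilde V_k(x_k^*) = \lambda_k^*.
\label{ind}
\end{equation}
This holds for $k=N$ by definition. Assume it for $k+1$. The function $Q_k(x,u)$ is the tail objective on the control sequence that starts with $u$ and continues with the laws $\pi_{k+1},\ldots,\pi_{N-1}$. That sequence is an injective affine function of $u$, so $Q_k$ is strictly convex in $u$.

Since $x_{k+1}^* \in \CR_{k+1}$, the control $u_k^*$ is feasible for~\eqref{one_step} at $x_k^*$. Since $\nabla\tilde V_{k+1}(x_{k+1}^*) = \lambda_{k+1}^*$, equations~\eqref{kkt} and~\eqref{link} show that $(u_k^*,(\mu_k^*,0))$ is a KKT pair there. By strict convexity and LICQ, it is the only one. Hence \emph{$I_k$ contains no inherited row}.

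The matrix of~\eqref{lin} in the unknowns $(u,y_{I_k})$ is $\left[\begin{smallmatrix} R & C^T \\ C & 0\end{smallmatrix}\right]$, where $R = \nabla^2_{uu}Q_k \succ 0$ and $C$ has full row rank by LICQ, so it is nonsingular. The solution of~\eqref{lin} is therefore unique and affine in $x$, with $y_k(x) = (\mu_k(x),0)$ vanishing on the inherited rows. At $x_k^*$ it equals the KKT pair above, so $x_k^* \in \CR_k$.

Now fix any $x \in \reals^n$. The last two lines of~\eqref{lin} give $\tilde V_k(\xi) = L_k(\xi,\pi_k(\xi),y_k(x))$ for all $\xi$. Differentiate at $\xi = x$, where $\nabla_u L_k = 0$, and apply~\eqref{link}:
\begin{equation}
    \big(\nabla \tilde V_k(x),\, 0\big) = \nabla H_k\big(x,\ \pi_k(x),\ \mu_k(x),\ \nabla\tilde V_{k+1}(F_k(x,\pi_k(x)))\big).
\label{env}
\end{equation}
At $x = x_k^*$, the right side is $(\lambda_k^*,0)$ by~\eqref{kkt_a}. This proves~\eqref{ind}.
\medskip

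\emph{Forward pass.} Take any $x_k \in \CR_k$, and set:
\[
    u_j = \pi_j(x_j), \quad x_{j+1} = F_j(x_j,u_j), \quad \mu_j = \mu_j(x_j) \quad (k \leq j < N), \qquad \lambda_j = \nabla\tilde V_j(x_j) \quad (k \leq j \leq N).
\]
By~\eqref{cr}, $x_j \in \CR_j$ implies $g_j(x_j,u_j) \leq 0$, $\mu_j \geq 0$, and $x_{j+1} \in \CR_{j+1}$, so these hold along the whole rollout. Complementarity holds by~\eqref{lin}, condition~\eqref{kkt_a} is~\eqref{env}, and $\lambda_N = \nabla l_N(x_N)$. The rollout thus satisfies~\eqref{kkt} and is the solution of the tail problem. Its first control is $\pi_k(x_k)$ and its cost is $\tilde V_k(x_k)$. Hence $\pi_k^* = \pi_k$ and $V_k = \tilde V_k$ on $\CR_k$.
\medskip

\emph{Jacobians.} Suppose that $(\hat\pi_k,\hat y_k)$ is differentiable at $x_k^*$, and substitute it into the left sides of~\eqref{lin}. The first vanishes identically. The second vanishes near $x_k^*$, because $\hat y_{k,i}$ stays positive there for $i \in I_k$. The third is nonnegative and vanishes at $x_k^*$. All three therefore have zero value and zero derivative at $x_k^*$. As they are affine in $(x,u,y)$, the first-order expansion of $(\hat\pi_k,\hat y_k)$ solves~\eqref{lin}, and so equals $(\pi_k,y_k)$.
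\end{proof}

\end{document}
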